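# Optimality of the Scaled Budget Policy in Two-Stage Robust Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-stage robust linear programs with $m$ uncertain rows and budget of uncertainty $\Gamma$. The scaled budget policy of Grunau, Niemann and Stiller achieves the approximation factor $\Gamma/\Lambda$ with $\binom m\Lambda$ scenarios. We ask whether another algorithm offers a better trade-off. Assume the randomized Strong Exponential Time Hypothesis, and let $\Gamma,\Lambda$ be sufficiently regular functions of $m$ with $m/\Gamma\to\infty$ and $\Gamma/\Lambda=(m/\Gamma)^{o(1)}$. We show that any constant factor improvement on $\Gamma/\Lambda$ requires time $\binom m{\Lambda+1}^{1-o(1)}$, essentially the number of scenarios of the next policy in the family. This holds even if only a first-stage solution is requested. Under the same hypothesis, for fixed $\Gamma$ and nonnegative constraint matrices, the best exponent of $m$ for approximating the optimal value within a factor $\alpha<\Gamma$ is exactly $\lceil\Gamma/\alpha\rceil$, up to factors polynomial in the number of variables and the coefficient length. The range of parameters is sharp: if $\Gamma/\Lambda\ge(2m/\Gamma)^{\Omega(1)}$, a polytope with polynomially fewer vertices achieves the same factor.

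**Keywords:** Two-Stage Robust Optimization · Budgeted Uncertainty · Polyhedral Approximation · Hardness of Approximation · Fine-Grained Complexity

## 1 Introduction

A two-stage robust linear program with a short list of scenarios is an ordinary linear program. Polyhedral approximation exploits this by replacing the uncertainty set with a dominating polytope that has few vertices. For the budgeted set, Grunau, Niemann and Stiller [12] propose to solve the problem for a smaller budget $\Lambda$ and to multiply the solution by $\Gamma/\Lambda$. This *scaled budget policy* gives a family of approximation factors $\Gamma,\Gamma/2,\Gamma/3,\dots$, and each step adds one to the exponent of the running time.

The scenarios of this policy are chosen without looking at the constraint matrices. One might therefore expect that a method which inspects the instance, such as a decision rule or scenario generation, can skip some of the steps. We ask whether this is possible.

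**Our Results.** Our lower bounds assume the randomized Strong Exponential Time Hypothesis (SETH) and a mild regularity of $\Gamma$ and $\Lambda$ as functions of $m$ (Definition 1).

Suppose that $m/\Gamma\to\infty$ and $\Gamma/\Lambda=(m/\Gamma)^{o(1)}$. Then beating the policy with parameter $\Lambda$ essentially takes as much time as listing the scenarios of the policy with parameter $\Lambda+1$ (Theorem 1). This range contains every fixed $\Lambda$ with $\Gamma=m^{o(1)}$, and every bounded factor $\Gamma/\Lambda$ with $\Gamma=o(m)$. The bound applies both to estimating the optimal value and to finding a good first-stage solution. For bounded $\Gamma/\Lambda$ it already holds for fractional set cover.

Two consequences follow. For fixed $\Gamma$ and nonnegative constraint matrices we obtain the exact exponent of $m$ for every approximation factor below $\Gamma$ (Corollary 1). For general recourse and growing $\Gamma=m^{o(1)}$, no polynomial algorithm has a factor $o(\Gamma)$ (Corollary 2). Finally, we show without any hypothesis that the scaled budget polytope has far too many vertices once $\Gamma/\Lambda$ is at least a fixed power of $2m/\Gamma$ (Proposition 1).

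**Related Work.** For a nonnegative first-stage matrix, affine policies give an $O(\sqrt m)$-approximation [4]. Dominating simplices give $O(\min\{\Gamma,m/\Gamma\})$ for budgeted uncertainty [3, 24]. Ben-Tal et al. [3] show that, for a suitable budget, no dominating polytope with polynomially many vertices achieves $m^{1/2-\varepsilon}$. This bound concerns one method, whereas ours concerns all algorithms.

The strongest inapproximability result that we know for budgeted uncertainty is the factor $\Omega(\log m/\log\log m)$ of Feige et al. [10]. For nonnegative recourse, affine policies achieve $O(\log n/\log\log n)$ with $n$ variables [7, 8]. Poss et al. [21] classify the exact decision problems. None of these results relates the factor to the budget and to the exponent of the running time.

The closest statements come from parameterized complexity. Under Gap-ETH, distinguishing graphs with a large clique from graphs without an $r$-clique takes time $n^{\Omega(r)}$ [6]. Sharp exponents under SETH are known for approximating dominating set [16], building on distributed PCPs [1]. Recent work on parameterized set cover [14, 19] concerns integral covers of a given ground set. In our problem the cover is fractional and the difficulty lies in choosing the scenario.

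Our proof borrows several ideas. Encoding all columns of an assignment with the same linear code follows [13, 18]. The random folding in Section 4 is that of [2], and its paths are opened as in a Merkle tree [20]. The list size bounds adapt arguments from [17, 23, 26], and Lemma 3(c) is in the spirit of [22]. Turning a protocol into a linear program goes back to [25].

**Notation.** Vectors and matrices are bold, $[n]=\{1,\dots,n\}$, and $\boldsymbol 1_S$ is the indicator vector of $S$. We write $(t)^+=\max\{t,0\}$ and $\log=\log_2$. Matrices are encoded by their nonzero entries. Randomized algorithms may err with probability $1/3$.

## 2 The Trade-Off of the Scaled Budget Policy

We use the model of [12]:

$$
\begin{aligned}
z_{AR}(\mathcal U)&=\min_{\boldsymbol x\ge\boldsymbol 0}\ \boldsymbol c^T\boldsymbol x+\max_{\boldsymbol h\in\mathcal U}Q(\boldsymbol x,\boldsymbol h),\\
Q(\boldsymbol x,\boldsymbol h)&=\min\{\boldsymbol d^T\boldsymbol y\mid \boldsymbol{Ax}+\boldsymbol{By}\ge\boldsymbol h,\ \boldsymbol{Cx}+\boldsymbol{Dy}\ge\boldsymbol b,\ \boldsymbol y\ge\boldsymbol 0\}.
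\end{aligned}\tag{1}
$$

The data $\boldsymbol A,\boldsymbol C,\boldsymbol b,\boldsymbol c,\boldsymbol d$ are nonnegative, while $\boldsymbol B$ and $\boldsymbol D$ are arbitrary. The *cost* of $\boldsymbol x$ is its objective value in (1), that is, with optimal recourse. An instance is a *covering instance* if $\boldsymbol B\ge\boldsymbol 0$ and the constraints $\boldsymbol{Cx}+\boldsymbol{Dy}\ge\boldsymbol b$ are absent.

For an integer $\Gamma$ let $\mathcal U_\Gamma=\{\boldsymbol h\in[0,1]^m\mid\sum_ih_i\le\Gamma\}$. Since $Q$ is convex and monotone in $\boldsymbol h$, it suffices to consider the scenarios $\boldsymbol 1_S$ with $|S|=\Gamma$.

**Lemma 1 (cf. [12], Corollary 1).** *Let $1\le\Lambda\le\Gamma$ be integers and let $\boldsymbol x$ be optimal for $\mathcal U_\Lambda$. Then $\frac\Gamma\Lambda\boldsymbol x$ has cost at most $\frac\Gamma\Lambda z_{AR}(\mathcal U_\Lambda)\le\frac\Gamma\Lambda z_{AR}(\mathcal U_\Gamma)$ for $\mathcal U_\Gamma$. Both $\boldsymbol x$ and $z_{AR}(\mathcal U_\Lambda)$ can be computed in time $\binom m\Lambda$ times a polynomial in the encoding length. For covering instances, a polynomial in $\Lambda$, the number of variables and the coefficient length suffices.*

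*Proof.* The first claim follows from $\mathcal U_\Lambda\subseteq\mathcal U_\Gamma\subseteq\frac\Gamma\Lambda\mathcal U_\Lambda$ and $\boldsymbol b\ge\boldsymbol 0$. For the running time, apply the ellipsoid method [11] to the pairs $(\boldsymbol x,\theta)$ with $Q(\boldsymbol x,\boldsymbol 1_S)\le\theta$ for all $|S|=\Lambda$. Separation takes one linear program per set $S$. In a covering instance, only the rows in $S$ matter for this program. ∎

*Randomized SETH* [15] states that for every $\delta>0$ there is a $k$ such that no randomized algorithm decides satisfiability of $k$-CNF formulas with $\nu$ variables in time $O(2^{(1-\delta)\nu})$. Calabro et al. [5] prove that this is equivalent to the same statement for formulas promised to have at most one satisfying assignment. We use the latter form.

**Definition 1.** A pair of integer functions $\Gamma=\Gamma(m)$, $\Lambda=\Lambda(m)$ is *regular* if both are computable in time polynomial in $\log m$, $1\le\Lambda<\Gamma\le m$ for large $m$, and $\Lambda(m+1)/\Lambda(m)\to1$. It is *admissible* if, in addition,

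$$
\frac m\Gamma\to\infty\qquad\text{and}\qquad\log\frac\Gamma\Lambda=o\Big(\log\frac m\Gamma\Big).
$$

**Theorem 1.** *Assume randomized SETH. Let $(\Gamma,\Lambda)$ be admissible, $N=\binom m{\Lambda+1}$ and $\varepsilon,\delta\in(0,1)$. No randomized algorithm performs either of the following tasks in time $O(N^{1-\delta})$ on all instances of (1) with $m$ uncertain rows and encoding length at most $mN^\delta$:*

*(a) distinguish $z_{AR}(\mathcal U_\Gamma)\le\Lambda$ from $z_{AR}(\mathcal U_\Gamma)\ge\Gamma$;*

*(b) find a first-stage solution of cost at most $(1-\varepsilon)\frac\Gamma\Lambda z_{AR}(\mathcal U_\Gamma)$.*

*If $\Gamma/\Lambda$ is bounded, this holds even for covering instances in which $\boldsymbol B$ is a 0/1 matrix with at most $N^\delta$ columns and $\boldsymbol d=\Lambda\boldsymbol 1$. One can take no first-stage variables in (a), and $\boldsymbol A=\boldsymbol I$ in (b).*

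The proof occupies Sections 3 to 6. We first derive the two consequences.

**Corollary 1.** *Assume randomized SETH and fix an integer $\Gamma\ge2$ and a real $1\le\alpha<\Gamma$. Consider algorithms that compute a number in $[z_{AR}(\mathcal U_\Gamma),\alpha z_{AR}(\mathcal U_\Gamma)]$ for covering instances, in time $m^\xi$ times a polynomial in the number of variables and the coefficient length. The smallest possible exponent is $\xi=\lceil\Gamma/\alpha\rceil$.*

*Proof.* Lemma 1 with $\Lambda=\lceil\Gamma/\alpha\rceil$ attains this exponent. For the lower bound let $\Lambda=\lceil\Gamma/\alpha\rceil-1$. Then $\alpha\Lambda<\Gamma$, so any such algorithm performs task (a). If $\xi<\Lambda+1$ and $\delta$ is small enough, it does so in time $O(N^{1-\delta})$ on covering instances with at most $N^\delta$ variables and the coefficients stated in Theorem 1. ∎

**Corollary 2.** *Assume randomized SETH. Let $\Gamma=m^{o(1)}$ tend to infinity and be computable in time polynomial in $\log m$. No randomized polynomial algorithm approximates the value of (1), or finds a first-stage solution, within a factor $o(\Gamma)$.*

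*Proof.* Suppose the running time has degree at most $C$ for an integer $C\ge1$. Take $\Lambda=4C$ and $\delta=1/(4C)$. Then $(mN^\delta)^C=O(N^{1/2})$, and the factor is below $\Gamma/(2\Lambda)$ for large $m$. This contradicts Theorem 1. ∎

## 3 Encoding Assignments as Scenarios

Fix an admissible pair, a clause width $k$, a constant $\eta\in(0,1/8]$ and a constant $\ell=2^p$ with $p\ge1$. All asymptotic statements refer to $m\to\infty$. Put

$$
\beta=\frac\Gamma\Lambda,\quad a=\Lambda+1,\quad s=\lfloor\eta a\rfloor,\quad K=a-4s,\quad\kappa=\Big\lfloor\frac{\log(m/\Gamma)}\ell\Big\rfloor,\quad q=2^\kappa .
$$

Then $K\ge a/2$ and $\Gamma q^\ell\le m$. If $s\ge1$, then $s\ge\eta a/2$ and so $\Gamma/s\le2\beta/\eta$. Admissibility gives

$$
q\to\infty\qquad\text{and}\qquad(2\beta)^{O(1)}=q^{o(1)}.\tag{2}
$$

We choose vectors $\boldsymbol g_1,\dots,\boldsymbol g_\Gamma\in\mathbb F_q^K$. If $s=0$, then $\Gamma\le\beta/\eta\le q$ for large $m$, and we take the rows of a Vandermonde matrix with distinct nodes. If $s\ge1$, we choose them independently and uniformly at random.

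**Lemma 2.** *Let $s\ge1$. With probability $1-o(1)$, all $2\le M\le\lceil\Gamma/s\rceil$ and all $\boldsymbol w_1,\dots,\boldsymbol w_M\in\mathbb F_q^K$ satisfy*

$$
\sum_{i=1}^\Gamma\dim\operatorname{span}\{\boldsymbol w_j-\boldsymbol w_{j'}\mid\boldsymbol g_i^T\boldsymbol w_j=\boldsymbol g_i^T\boldsymbol w_{j'}\}<(M-1)(K+s).\tag{3}
$$

*Proof.* By translation we may assume $\boldsymbol w_1=\boldsymbol 0$, which leaves $q^{K(M-1)}$ tuples. Let $E=(M-1)(K+s)$. If (3) fails, there are $E$ triples $(i,j,j')$ such that, for each $i$, the corresponding differences are linearly independent and orthogonal to $\boldsymbol g_i$. For a fixed tuple and fixed triples this has probability at most $q^{-E}$.

The number of sets of triples is at most $(e\Gamma M^2/E)^E\le(4e\beta M)^{a(M-1)}$. Thus (3) fails for a given $M$ with probability at most $\big((4e\beta M)^aq^{-s}\big)^{M-1}$. By (2) and $s\ge\eta a/2$, the base is $o(1)$ uniformly in $M$. Summing over $M$ proves the claim. ∎

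From now on we assume (3) whenever $s\ge1$. Taking $M=2$, or using the Vandermonde property if $s=0$, we obtain:

$$
\text{every nonzero }\boldsymbol w\text{ is orthogonal to fewer than }K+s\text{ of the }\boldsymbol g_i.\tag{4}
$$

For $W\subseteq[\Gamma]\times\mathbb F_q$ and a threshold $\tau$ define

$$
\mathcal L(W,\tau)=\{\boldsymbol w\in\mathbb F_q^K\mid(i,\boldsymbol g_i^T\boldsymbol w)\in W\text{ for at least }\tau\text{ indices }i\}.
$$

A set of pairs is *single-valued* if each first coordinate occurs at most once. Let $\psi(\sigma)=2+4\ln\lceil\sigma\rceil$.

**Lemma 3.** *Let $1\le|W|\le\Gamma$.*

*(a) If $s=0$, then $|\mathcal L(W,a)|\le(e\beta)^{1/\eta}$.*

*(b) If $s\ge1$ and $|W|\le\rho s$ with $\rho\ge1$, then $|\mathcal L(W,K+2s)|\le\rho^\rho$.*

*(c) If $s\ge1$, $W$ is single-valued and $|W|\le\sigma a$, then $|\mathcal L(W,\psi(\sigma)a)|\le\sigma$.*

*Proof.* (a) By (4), a member of the list is determined by $a$ pairs of $W$. There are at most $\binom\Gamma a\le(e\beta)^a$ choices, and $a<1/\eta$.

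(b) We may assume that the list is nonempty and that $\rho=|W|/s$, so $\rho\ge2$. Suppose the list contains $M=\lceil\rho\rceil$ affinely independent vectors. If $\mu$ of them match a pair $(i,\xi)\in W$, they contribute $\mu-1$ dimensions to the $i$-th term of (3). By affine independence, the contributions of different pairs add up. The left side of (3) is therefore at least

$$
M(K+2s)-|W|\ge M(K+s),
$$

a contradiction. Hence the list lies in an affine subspace of dimension at most $\rho$.

We show by induction that an affine subspace $F$ of dimension $r$ contains at most $\rho^r$ members. This is clear for $r=0$. For $r\ge1$, by (4), fewer than $K+s$ of the functionals $\boldsymbol g_i^T$ are constant on $F$. Each member in $F$ thus lies on at least $s$ hyperplanes $\{\boldsymbol g_i^T\boldsymbol w=\xi\}$, $(i,\xi)\in W$, that cut $F$ in dimension $r-1$. Double counting gives at most $|W|\rho^{r-1}/s=\rho^r$ members.

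(c) Let $M=\lceil|W|/a\rceil$ and suppose the list contains $M$ distinct vectors. Let $n_r$ be the number of pairs of $W$ matched by at least $r$ of them. For $2\le r\le M$, keep each vector independently with probability $2/r$. A binomial variable with integer mean has that mean as a median. So each pair counted by $n_r$ is matched by at least two kept vectors with probability at least $1/2$.

Since $W$ is single-valued, each such pair makes a different term of (3) positive for the kept vectors. Their number is therefore at most $a$ times the number of kept vectors. Taking expectations gives $n_r\le4Ma/r$. Consequently

$$
M\psi(\sigma)a\le\sum_{r=1}^Mn_r\le|W|+4Ma\ln M\le Ma(1+4\ln M),
$$

which contradicts $M\le\lceil\sigma\rceil$. The list thus has at most $M-1\le\sigma$ members. ∎

Now let $\Phi$ be a $k$-CNF formula with $\nu=K\ell\kappa$ variables and at most one satisfying assignment. Grouping $\kappa$ bits into a field element, we view assignments as matrices $\boldsymbol X\in\mathbb F_q^{K\times\ell}$.

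**Definition 2.** A *label* is a pair $(i,\boldsymbol v)\in[\Gamma]\times\mathbb F_q^\ell$, and $i$ is its *position*. The *scenario of $\boldsymbol X$* is

$$
S(\boldsymbol X)=\{(i,\boldsymbol X^T\boldsymbol g_i)\mid i\in[\Gamma]\}.
$$

A set of at most $\Gamma$ labels is *clean* if it is disjoint from the scenario of every satisfying assignment.

The labels will be the uncertain rows. We want recourse to be expensive for the scenario of a satisfying assignment and cheap for every clean set.

## 4 The Power of Few Queries

Index the $\ell$ columns by the leaves $\omega\in\{0,1\}^p$ of a binary tree. For $\boldsymbol\lambda\in\mathbb F_q^p$, attach a vector $\boldsymbol u_\omega\in\mathbb F_q^\ell$ to each node. A leaf receives its unit vector, and an inner node of depth $j$ receives

$$
\boldsymbol u_\omega=\boldsymbol u_{\omega0}+\lambda_{j+1}\boldsymbol u_{\omega1}.
$$

Let $\mathcal Q$ be the set of all these vectors, over all nodes and all $\boldsymbol\lambda$. Then $|\mathcal Q|\le2\ell q^p$. At the root, $\boldsymbol v^T\boldsymbol u_\emptyset$ is the multilinear polynomial in $\boldsymbol\lambda$ with coefficient vector $\boldsymbol v$. Hence, for uniform $\boldsymbol\lambda$,

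$$
\Pr[\boldsymbol v^T\boldsymbol u_\emptyset=0]\le p/q\qquad\text{for all }\boldsymbol v\ne\boldsymbol 0.\tag{5}
$$

Consider a game in which we ask *queries* $\boldsymbol u\in\mathcal Q$ and an adversary gives arbitrary *answers* $\boldsymbol w\in\mathbb F_q^K$. The *true answer* for $\boldsymbol X$ is $\boldsymbol{Xu}$.

**Definition 3.** A *history* is a sequence of pairs $(\boldsymbol u,\boldsymbol w)$. It is *refuted* if it contains answers to unit vectors which, read as columns of an assignment, falsify all literals of some clause. A label $(i,\boldsymbol v)$ *survives* the history if $\boldsymbol v^T\boldsymbol u=\boldsymbol g_i^T\boldsymbol w$ for each of its pairs. The history *reduces $S$ below $\tau$* if it is refuted or the surviving labels of $S$ occupy fewer than $\tau$ positions.

The last property is preserved when pairs are added. If $\boldsymbol X$ satisfies $\Phi$, a history of true answers is never refuted and all of $S(\boldsymbol X)$ survives it. For a set of labels write $S\boldsymbol u=\{(i,\boldsymbol v^T\boldsymbol u)\mid(i,\boldsymbol v)\in S\}$.

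**Lemma 4.** *Let $S$ be clean and $\tau\ge K+s$. Suppose $|\mathcal L(S\boldsymbol u,\tau)|\le L$ for all $\boldsymbol u\in\mathcal Q$, where $L=q^{o(1)}$. For large $m$, there is a strategy that reduces $S$ below $\tau$ with at most $1+2kp$ queries. All queries that it can ever ask belong to a set of size at most $1+2kpL$.*

*Proof.* Choose $\boldsymbol\lambda$ uniformly and let $\mathcal L_\omega=\mathcal L(S\boldsymbol u_\omega,\tau)$. For an inner node $\omega$ of depth $j$, the lists of its children depend only on $\lambda_{j+2},\dots,\lambda_p$. Two distinct pairs in $\mathcal L_{\omega0}\times\mathcal L_{\omega1}$ have the same image under

$$
(\boldsymbol w_0,\boldsymbol w_1)\mapsto\boldsymbol w_0+\lambda_{j+1}\boldsymbol w_1\tag{6}
$$

for at most one value of $\lambda_{j+1}$. So (6) is injective on $\mathcal L_{\omega0}\times\mathcal L_{\omega1}$ at all inner nodes with probability at least $1-\ell L^4/q=1-o(1)$.

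Suppose a satisfying assignment $\boldsymbol X^*$ exists. As $S$ is clean, (5) shows that each label of $S$ survives $(\boldsymbol u_\emptyset,\boldsymbol X^*\boldsymbol u_\emptyset)$ with probability at most $p/q$. By Markov's inequality, $\boldsymbol X^*\boldsymbol u_\emptyset\in\mathcal L_\emptyset$ has probability at most $\Gamma p/(q\tau)=o(1)$. Fix $\boldsymbol\lambda$ such that all maps (6) are injective and, if $\boldsymbol X^*$ exists, $\boldsymbol X^*\boldsymbol u_\emptyset\notin\mathcal L_\emptyset$.

We first ask $\boldsymbol u_\emptyset$. If the answer $\boldsymbol w_\emptyset$ is not in $\mathcal L_\emptyset$, we are done. Otherwise we decode from the root downwards, without asking anything. Start with $\hat{\boldsymbol w}_\emptyset=\boldsymbol w_\emptyset$, and let $(\hat{\boldsymbol w}_{\omega0},\hat{\boldsymbol w}_{\omega1})$ be the unique preimage of $\hat{\boldsymbol w}_\omega$ in $\mathcal L_{\omega0}\times\mathcal L_{\omega1}$, if there is one. There are two cases.

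- Some decoded inner node has no preimage. We mark the path from the root to this node.
- Decoding reaches all leaves. They form a matrix $\hat{\boldsymbol X}$ with $\hat{\boldsymbol X}\boldsymbol u_\emptyset=\boldsymbol w_\emptyset\in\mathcal L_\emptyset$. So $\hat{\boldsymbol X}$ is not satisfying and falsifies some clause. We mark the paths to the at most $k$ columns containing its variables.

We now ask for both children of every marked inner node. These are at most $2kp$ queries, and they depend only on $\boldsymbol w_\emptyset\in\mathcal L_\emptyset$. This gives both counts.

Suppose at least $\tau$ positions survive. Then every answer $\boldsymbol w_\omega$ lies in $\mathcal L_\omega$. At a marked inner node of depth $j$, the vector $\boldsymbol w_\omega-\boldsymbol w_{\omega0}-\lambda_{j+1}\boldsymbol w_{\omega1}$ is orthogonal to $\boldsymbol g_i$ for every surviving position $i$. By (4) it is zero. Injectivity now shows, from the root downwards, that the answers equal the decoded vectors.

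In the first case this is impossible, since the answers at the last marked node would be a preimage. In the second case the history is refuted. ∎

Lemma 3 does not give short lists at the threshold $a$ in all cases. We therefore apply Lemma 4 three times.

**Lemma 5.** *For large $m$, every clean set can be reduced below $\Lambda+1$ with $R=4+6kp$ queries.*

*Proof.* If $s=0$, apply Lemma 4 with $\tau=a$, using Lemma 3(a) and (2).

Let $s\ge1$. At most $s$ positions carry more than $\Gamma/s$ labels of $S$. The other positions contain at most $\Gamma^2/s$ pairs of distinct labels with a common position. By (5) and (2), the expected number of these pairs with equal values $\boldsymbol v^T\boldsymbol u_\emptyset$ is at most $s(\Gamma/s)^2p/q=o(s)$. We choose $\boldsymbol\lambda$ with at most $s$ such pairs and ask $\boldsymbol u_\emptyset$.

Whatever the answer, at most $2s$ positions retain more than one surviving label. We set these positions aside. The remaining survivors form a clean, single-valued set of size at most $\beta a$.

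Apply Lemma 4 to this set with $\tau=\psi(\beta)a$, and then to its survivors with $\tau=\psi(\psi(\beta))a$. Lemma 3(c) supplies the list bounds. Unless the history is refuted, at most $\rho s$ labels remain, where

$$
\rho=\frac{2\psi(\psi(\beta))}\eta=O(1+\log\log(4\beta)).
$$

Thus $\rho^\rho\le(2\beta)^{O(1)}=q^{o(1)}$. By Lemma 3(b), we can apply Lemma 4 once more with $\tau=K+2s$. Together with the positions set aside, fewer than $K+4s=\Lambda+1$ positions survive. We have used at most $1+3(1+2kp)$ queries. ∎

## 5 Building the Recourse Problem

We now let the second stage play the game. There is one uncertain row for each label, and $\boldsymbol A=\boldsymbol I$. The remaining $m-\Gamma q^\ell$ rows will never add to the recourse cost, and we ignore them in scenarios.

**Lemma 6.** *For large $m$, one can construct an instance of (1) with the following properties:*

*(i) If $\boldsymbol X$ satisfies $\Phi$, then $Q(\boldsymbol x,\boldsymbol 1_{S(\boldsymbol X)})\ge\sum_{(i,\boldsymbol v)\in S(\boldsymbol X)}(1-x_{i\boldsymbol v})^+$ for all $\boldsymbol x\ge\boldsymbol 0$.*

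*(ii) If $S$ is clean, then $Q(\boldsymbol 0,\boldsymbol 1_S)\le\Lambda$.*

*Its size and construction time are at most $m\,2^{O(p^2/\ell)\nu}\operatorname{poly}(\nu,\log m)$. If $\beta$ is bounded, it can be chosen as a covering instance with $\boldsymbol d=\Lambda\boldsymbol 1$ and a 0/1 matrix $\boldsymbol B$ with $2^{O(p^2/\ell)\nu}$ columns. The constants in the exponents depend only on $k$, $\eta$ and, in the covering case, the bound on $\beta$.*

*Proof.* **General recourse.** For each history $H$ of length at most $R$, introduce nonnegative variables $\theta_H$ and $f_{H,i\boldsymbol v}$. If $H$ is shorter than $R$, also introduce nonnegative variables $\theta_{H,\boldsymbol u}$ and $f_{H,\boldsymbol u,i\boldsymbol v}$ for $\boldsymbol u\in\mathcal Q$. The second-stage cost is $\theta_\emptyset$, and the uncertain rows are

$$
x_{i\boldsymbol v}+f_{\emptyset,i\boldsymbol v}\ge h_{i\boldsymbol v}.
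$$

A variable of cost zero covers the unused rows. For each $H$ shorter than $R$, and each extension $H'$ of $H$ by one pair $(\boldsymbol u,\boldsymbol w)$, we require

$$
\begin{aligned}
\theta_H&\ge\sum_{\boldsymbol u'\in\mathcal Q}\theta_{H,\boldsymbol u'},&\qquad\sum_{\boldsymbol u'\in\mathcal Q}f_{H,\boldsymbol u',i\boldsymbol v}&\ge f_{H,i\boldsymbol v}&&\text{for all labels},\\
\theta_{H,\boldsymbol u}&\ge\theta_{H'},&f_{H',i\boldsymbol v}&\ge f_{H,\boldsymbol u,i\boldsymbol v}&&\text{if }\boldsymbol v^T\boldsymbol u=\boldsymbol g_i^T\boldsymbol w.
\end{aligned}\tag{7}
$$

For each unrefuted $H$ of length $R$, we add nonnegative variables $r_{H,i}$ and require

$$
r_{H,i}\ge f_{H,i\boldsymbol v}\quad\text{for all labels},\qquad\theta_H\ge\sum_{i=1}^\Gamma r_{H,i}.\tag{8}
$$

Constraints (7) and (8) have the form $\boldsymbol{Dy}\ge\boldsymbol 0$. Since $R=O(kp)$, the number of histories is at most

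$$
2(|\mathcal Q|q^K)^R=q^{O(kp^2K)}=2^{O(p^2/\ell)\nu}.
$$

This gives the size and the construction time.

For (i), we claim that every history $H$ of true answers for $\boldsymbol X$ satisfies

$$
\theta_H\ge\sum_{(i,\boldsymbol v)\in S(\boldsymbol X)}f_{H,i\boldsymbol v}.
$$

At length $R$ this follows from (8), because $H$ is unrefuted and $S(\boldsymbol X)$ has one label per position. For shorter $H$, use backward induction. Applying the second line of (7) with $\boldsymbol w=\boldsymbol{Xu}$ gives $\theta_{H,\boldsymbol u}\ge\sum_{(i,\boldsymbol v)\in S(\boldsymbol X)}f_{H,\boldsymbol u,i\boldsymbol v}$. Summing over $\boldsymbol u$ and using the first line proves the claim. The empty history gives (i).

For (ii), take the strategy of Lemma 5, padded to exactly $R$ queries. For each history $H$ that can occur under this strategy, set $\theta_H=\Lambda$. Set $f_{H,i\boldsymbol v}=1$ for the labels of $S$ that survive $H$. If the strategy next asks $\boldsymbol u$, set $\theta_{H,\boldsymbol u}=\Lambda$ and $f_{H,\boldsymbol u,i\boldsymbol v}=f_{H,i\boldsymbol v}$. Put $r_{H,i}=\max_{\boldsymbol v}f_{H,i\boldsymbol v}$ and set all other variables in (7) and (8) to zero. Then (7) holds by construction, and (8) holds by Lemma 5.

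**Covering instances.** Let $\beta$ be bounded. By Lemma 3(a) and (b), all lists $\mathcal L(S\boldsymbol u,K+2s)$ with $|S|\le\Gamma$ have size at most a constant integer $L$, which depends only on $\eta$ and the bound on $\beta$. Put $R'=1+2kpL$.

Consider a tuple $J=(\boldsymbol u^1,\dots,\boldsymbol u^{R'})$ of queries and a set $Y\subseteq[\Gamma]\times\mathbb F_q^{R'}$ with $|Y|\le\Gamma$. Define

$$
T(J,Y)=\{(i,\boldsymbol v)\mid(i,(\boldsymbol v^T\boldsymbol u^j)_j)\in Y\}.
$$

Call $(J,Y)$ *safe* if, for all answers $\boldsymbol w^1,\dots,\boldsymbol w^{R'}$ that give an unrefuted history, at most $\Lambda$ indices $i$ satisfy $(i,(\boldsymbol g_i^T\boldsymbol w^j)_j)\in Y$. Each safe pair gives a column of cost $\Lambda$ that covers $T(J,Y)$ and all unused rows.

There are at most $|\mathcal Q|^{R'}(eq^{R'})^\Gamma$ pairs, and safety is tested by listing $q^{KR'}$ answer tuples. Since $\Gamma\le2\beta K$, both numbers are $2^{O(p^2/\ell)\nu}$.

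Using the true answers, we see that each column covers at most $\Lambda$ labels of $S(\boldsymbol X)$ when $\boldsymbol X$ satisfies $\Phi$. Summing the corresponding rows gives (i). For (ii), let $J$ contain all possible queries of the strategy in Lemma 4 for $S$ and $\tau=K+2s\le\Lambda+1$. Let $Y=\{(i,(\boldsymbol v^T\boldsymbol u^j)_j)\mid(i,\boldsymbol v)\in S\}$. Any answers to $J$ contain a complete run of that strategy, so $(J,Y)$ is safe. Its column covers $S$. ∎

## 6 From Approximate Solutions to Satisfying Assignments

*Proof of Theorem 1.* Decreasing $\delta$ strengthens the statement, so assume $\delta\le\varepsilon/10$. Put $\eta=\delta/10$ and suppose that an algorithm for (a) or (b) exists. Fix any $k$. Choose $\ell=2^p$ so large that the factor $2^{O(p^2/\ell)\nu}$ in Lemma 6 is at most $2^{\delta\nu/2}$.

**Choice of $m$.** Let $n(m)=a\lfloor\log(m/\Gamma)\rfloor$. Admissibility gives

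$$
n(m)\sim a\log(m/a)\sim\log N\qquad\text{and}\qquad n(m+1)\sim n(m).
$$

Given a formula with $\nu_0$ variables and at most one satisfying assignment, take the smallest $m$ with $(1-5\eta)n(m)\ge\nu_0$. For large $\nu_0$,

$$
\nu_0\le\nu=K\ell\kappa\le\log N\le(1+o(1))\frac{\nu_0}{1-\delta/2}.\tag{9}
$$

Add $\nu-\nu_0$ variables, fixed by unit clauses, to obtain $\Phi$. Choose the $\boldsymbol g_i$ and build the instance of Lemma 6. Its encoding length is at most $mN^\delta$. Since $N\ge\binom m2$ for large $m$, finding $m$ and building the instance take time $O(N^{1-\delta})$.

**Task (a).** Delete the first-stage variables. If $\Phi$ is satisfiable, Lemma 6(i) gives $z_{AR}(\mathcal U_\Gamma)\ge\Gamma$. Otherwise every set of at most $\Gamma$ labels is clean, and Lemma 6(ii) gives $z_{AR}(\mathcal U_\Gamma)\le\Lambda$. So the algorithm decides $\Phi$.

**Task (b).** Give every first-stage variable the cost $\varepsilon/(2\beta)$. Suppose $\boldsymbol X^*$ satisfies $\Phi$ and put $S^*=S(\boldsymbol X^*)$. The solution $\boldsymbol 1_{S^*}$ has first-stage cost $\varepsilon\Lambda/2$, and in every 0/1 scenario it leaves a clean set uncovered. Hence $z_{AR}(\mathcal U_\Gamma)\le(1+\varepsilon/2)\Lambda$, and the algorithm returns an $\boldsymbol x$ of cost at most $(1-\varepsilon/2)\Gamma$.

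Let $E$ be the set of labels with $x_{i\boldsymbol v}\ge\varepsilon/4$. The first-stage cost of $\boldsymbol x$ gives $|E|\le8\beta\Gamma/\varepsilon^2$. Lemma 6(i) gives

$$
(1-\varepsilon/4)\,|S^*\setminus E|\le(1-\varepsilon/2)\Gamma,
$$

and so $|E\cap S^*|\ge\varepsilon\Gamma/4$. In particular, $E$ contains $r=\lceil\varepsilon a/4\rceil$ labels of $S^*$.

We list all $r$-subsets of $E$ with distinct positions. By (2), their number is at most

$$
(e|E|/r)^r\le(32e\beta^2/\varepsilon^3)^r=2^{o(\nu)}.
$$

For each subset, we list all matrices $\boldsymbol X$ with $\boldsymbol X^T\boldsymbol g_i=\boldsymbol v$ for each of its labels, and test them against $\Phi$. This finds $\boldsymbol X^*$.

To bound the time, note that any $K+s$ of the $\boldsymbol g_i$ span $\mathbb F_q^K$ by (4), and that $r\le K+s$. So any $r$ of them have rank at least $r-s\ge r/2\ge\varepsilon K/8$. Each linear system therefore has at most $2^{(1-\varepsilon/8)\nu}$ solutions, and the whole search takes time $O(N^{1-\delta})$. If it finds no satisfying assignment within this time, we report that $\Phi$ is unsatisfiable.

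**Conclusion of the proof.** For either task, the error probability is at most $1/3+o(1)$ and can be reduced by repetition. By (9), the running time is

$$
O(N^{1-\delta})\le2^{(1-\delta/2+o(1))\nu_0}.
$$

Since $\delta$ does not depend on $k$, this contradicts randomized SETH. The statement on covering instances follows by using the second construction in Lemma 6. ∎

## 7 Smaller Polytopes Outside the Admissible Range

A vertex of the scaled budget polytope has only $\Lambda$ nonzero entries, although $\Gamma$ are allowed. In the admissible range, Theorem 1 shows that little is lost by this. Outside it, the classical random construction of covering designs [9] does better.

**Proposition 1.** *Let $c>0$, let $1\le\Lambda<\Gamma\le m$ be integers with $\Gamma/\Lambda\ge(2m/\Gamma)^c$, and put $N_0=\binom m\Lambda$. One can sample a polytope $\mathcal V\subseteq\frac\Gamma\Lambda\mathcal U_\Gamma$ with $O(N_0^{3/(3+2c)}\log N_0)$ vertices that dominates $\mathcal U_\Gamma$ with probability at least $2/3$. In that event it gives a $\frac\Gamma\Lambda$-approximation.*

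*Proof.* Draw $\lceil N_0\ln(3N_0)/\binom\Gamma\Lambda\rceil$ independent uniform $\Gamma$-subsets $T$ of $[m]$. Let $\mathcal V$ be the convex hull of the vectors $\frac\Gamma\Lambda\boldsymbol 1_T$. A fixed $\Lambda$-subset lies in a given $T$ with probability $\binom\Gamma\Lambda/N_0$. By a union bound, every $\Lambda$-subset lies in some $T$ with probability at least $2/3$.

In that event $\mathcal V$ dominates $\frac\Gamma\Lambda\mathcal U_\Lambda\supseteq\mathcal U_\Gamma$, and the approximation factor follows as in Lemma 1. For the number of vertices, note that $em/\Gamma\le(2m/\Gamma)^{3/2}\le(\Gamma/\Lambda)^{3/(2c)}$. Hence

$$
N_0\le\Big(\frac{em}\Lambda\Big)^\Lambda\le\Big(\frac\Gamma\Lambda\Big)^{\Lambda(3+2c)/(2c)}\le\binom\Gamma\Lambda^{(3+2c)/(2c)},
$$

which gives $N_0/\binom\Gamma\Lambda\le N_0^{3/(3+2c)}$. ∎

*Remark 1.* Suppose $\Lambda\to\infty$ and $\Gamma/(\Lambda+1)\ge(2m/\Gamma)^c$. Then $m=N^{o(1)}$, and Proposition 1 with parameter $\Lambda+1$ performs task (a) in time $O(N^{1-\delta})$ for all sufficiently small $\delta$. So the condition $\log(\Gamma/\Lambda)=o(\log(m/\Gamma))$ in Theorem 1 cannot be relaxed to $O(\log(m/\Gamma))$. The same argument with $\Gamma=\Theta(m)$ shows that $m/\Gamma\to\infty$ cannot be dropped.

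## 8 Conclusion

We asked whether the trade-off of the scaled budget policy can be improved.

For *admissible parameters* and under randomized SETH, it cannot be improved substantially. Every constant factor gain over $\Gamma/\Lambda$ needs time $\binom m{\Lambda+1}^{1-o(1)}$, and the next policy needs $\binom m{\Lambda+1}$ times a polynomial in the input length. For covering instances with fixed budget, the two bounds give the same exponent of $m$.

For *larger factors*, namely $\Gamma/\Lambda\ge(2m/\Gamma)^{\Omega(1)}$, randomly chosen vertices achieve the same guarantee with polynomially fewer scenarios. We have not determined the optimal running time in that range.

Our hard instances are not transportation networks. Whether the Transportation Location Problem studied in [12] admits a better trade-off remains open.

## References

1. Abboud, A., Rubinstein, A., Williams, R.: Distributed PCP theorems for hardness of approximation in P. In: FOCS (2017)
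2. Ben-Sasson, E., Bentov, I., Horesh, Y., Riabzev, M.: Fast Reed–Solomon interactive oracle proofs of proximity. In: ICALP (2018)
3. Ben-Tal, A., El Housni, O., Goyal, V.: A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. Mathematical Programming **182**, 57–102 (2020)
4. Bertsimas, D., Goyal, V.: On the power and limitations of affine policies in two-stage adaptive optimization. Mathematical Programming **134**, 491–531 (2012)
5. Calabro, C., Impagliazzo, R., Kabanets, V., Paturi, R.: The complexity of Unique k-SAT: An isolation lemma for k-CNFs. Journal of Computer and System Sciences **74**(3), 386–393 (2008)
6. Chalermsook, P., Cygan, M., Kortsarz, G., Laekhanukit, B., Manurangsi, P., Nanongkai, D., Trevisan, L.: From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In: FOCS (2017)
7. El Housni, O., Foussoul, A., Goyal, V.: LP-based approximations for disjoint bilinear and two-stage adjustable robust optimization. arXiv:2112.00868
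8. El Housni, O., Goyal, V.: On the optimality of affine policies for budgeted uncertainty sets. Mathematics of Operations Research (2021)
9. Erdős, P., Spencer, J.: Probabilistic Methods in Combinatorics. Academic Press (1974)
10. Feige, U., Jain, K., Mahdian, M., Mirrokni, V.: Robust combinatorial optimization with exponential scenarios. In: IPCO, pp. 439–453 (2007)
11. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
12. Grunau, L., Niemann, T., Stiller, S.: General polyhedral approximation of two-stage robust linear programming
13. Guruswami, V., Lin, B., Ren, X., Sun, Y., Wu, K.: Parameterized inapproximability hypothesis under ETH. arXiv:2311.16587
14. Guruswami, V., Ren, X.: Almost optimal FPT inapproximability for k-SetCover. arXiv:2609.19685
15. Impagliazzo, R., Paturi, R.: On the complexity of k-SAT. Journal of Computer and System Sciences **62**(2), 367–375 (2001)
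16. Karthik C. S., Laekhanukit, B., Manurangsi, P.: On the parameterized complexity of approximating dominating set. Journal of the ACM **66**(5) (2019)
17. Kopparty, S., Ron-Zewi, N., Saraf, S., Wootters, M.: Improved decoding of folded Reed–Solomon and multiplicity codes. In: FOCS (2018)
18. Lin, B.: Constant approximating k-clique is W[1]-hard. In: STOC (2021)
19. Lin, B., Zheng, X.: Near-logarithmic inapproximability of parameterized set cover. arXiv:2609.19623
20. Merkle, R.C.: A digital signature based on a conventional encryption function. In: CRYPTO (1987)
21. Poss, M., Kurtz, J., Goerigk, M., Henke, D.: The complexity landscape of robust (integer) linear programming. arXiv:2608.21574
22. Rudra, A., Wootters, M.: Every list-decodable code for high noise has abundant near-optimal rate puncturings. In: STOC (2014)
23. Tamo, I.: Tighter list-size bounds for list-decoding and recovery of folded Reed–Solomon and multiplicity codes. IEEE Transactions on Information Theory (2024)
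24. Thomä, S., Walther, G., Schiffer, M.: Designing tractable piecewise affine policies for multi-stage adjustable robust optimization. Mathematical Programming (2024)
25. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. Journal of Computer and System Sciences **43**(3), 441–466 (1991)
26. Zyablov, V.V., Pinsker, M.S.: List concatenated decoding. Problemy Peredachi Informatsii **17**(4), 29–33 (1981)
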